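# Sharp, order-independent error estimates for the ESPRIT algorithm with damped nodes

Claude

*Autonomous unpublished manuscript*

Let $h$ be an exponential sum of order $M$ with nodes $z_j$ in the open unit disk, and let $N$ samples of $h$ be known up to an error of 2-norm at most $\varepsilon$. We study ESPRIT in terms of two numbers. The first, $t$, decays exponentially with the dimensions of the Hankel matrix. The second is $\vartheta=\sqrt N\varepsilon/\sigma_M$, where $\sigma_M$ is the least positive singular value of the exact Hankel matrix. If $t+\vartheta$ is below an absolute constant, then every computed node is an exact node of some sum of order $M$ whose samples lie within $(1+C(t+\vartheta))\,\varepsilon$ of those of $h$. Here $C$ is absolute, and no separation of the nodes is required. No method that is exact on noiseless data admits a smaller inclusion set than the one with factor $1$. For distinct nodes that are resolved at the given noise level, we obtain the best error constant in closed form. For nodes on the unit circle with sufficiently low local density, exponentially weighted ESPRIT satisfies estimates whose constants are again independent of $M$.

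*Key words and phrases:* ESPRIT algorithm, damped exponential sum, Hankel operator, Blaschke product, backward error, optimal recovery.

*AMS Subject Classifications:* 65F15, 65F35, 47B35, 94A12.

## 1 Introduction

We wish to recover the distinct *nodes* $z_j$, $|z_j|\le1$, of an *exponential sum*

$$h(k)=\sum_{j=1}^M c_j z_j^k\qquad(c_j\ne0)\tag{1.1}$$

from the data $\tilde h_k=h(k)+e_k$ $(k=0,\dots,N-1)$, where $\|\boldsymbol e\|_2\le\varepsilon$ and $\varepsilon>0$. An entrywise bound $|e_k|\le\varepsilon_1$ corresponds to $\varepsilon=\sqrt N\varepsilon_1$. We also admit multiple nodes. Thus a sequence $h$ is an *exponential sum of order $M$* if the monic polynomial $p$ of least degree with $\sum_m p_mh(k+m)=0$ $(k\ge0)$ has degree $M$. Its nodes are the zeros of $p$.

The ESPRIT algorithm [17] computes the nodes from the singular value decomposition (SVD) of a Hankel matrix of the data. Extending work of Bazán [5], Potts and Tasche [16, Theorems 5.1, 5.2, 5.4] obtained the first-order estimate

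$$|\tilde z_j-z_j|\le\kappa_j\Big(\frac{2\|\boldsymbol E\|_2}{\sigma_M}+\|\boldsymbol q-\tilde{\boldsymbol q}\|_2\Big)\qquad\text{if }2\|\boldsymbol E\|_2\ll\sigma_M .\tag{1.2}$$

Here $\boldsymbol E$ is the Hankel matrix of the errors, and $\boldsymbol q,\tilde{\boldsymbol q}$ are the exact and perturbed linear prediction vectors. Their bound for the eigenvalue condition number $\kappa_j\ge1$ can grow exponentially with $M$.

Aubel and Bölcskei [2] proved a nonasymptotic estimate in the closed disk, which contains the factor $2M-1$ and several Vandermonde condition numbers. Most later work concerns the unit circle. Clustered nodes were treated in [14] and, with stronger results, by Huang and Liu [13]. Random noise was treated in [7]. These estimates depend explicitly on $M$ and do not determine the best constant. Exact constants for ESPRIT are known from first-order variance calculations [3, 12]. The closest of these is due to Djermoune and Tomczak [8], who compare subspace methods with the Cramér–Rao bound for a single damped node.

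We show that for damped sums and sufficiently long windows, ESPRIT is optimal *including the constant*, uniformly in $M$ and beyond first order. Our benchmark is the set

$$\mathcal Z(\varepsilon):=\Big\{z\in\mathbb C:\ z\text{ is a node of a sum }g\text{ of order }M\text{ with }\sum_{k=0}^{N-1}|g(k)-h(k)|^2\le\varepsilon^2\Big\}.$$

Any method that is exact on noiseless data returns each point of $\mathcal Z(\varepsilon)$ for some admissible error vector. We prove three results.

* If all $|z_j|<1$ and the number $\eta=t+\vartheta$ from (2.3) is below an absolute constant, then ESPRIT returns only points of $\mathcal Z((1+C\eta)\varepsilon)$ (Theorem 5.1).
* If, in addition, the nodes are distinct and $z_j$ is resolved at level $\varepsilon$, then the worst-case error at $z_j$ equals $\chi_j\varepsilon$ up to a factor that tends to $1$ as $t,\varepsilon\to0$ with $\vartheta\to0$. Here
$$\chi_j:=\frac{(1-|z_j|^2)^{3/2}}{|c_j|}\prod_{k\ne j}\Big|\frac{1-\bar z_kz_j}{z_j-z_k}\Big|^2 ,\tag{1.3}$$
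and no method has a smaller constant (Theorem 5.2 and Remark 5.3).
* For nodes on the unit circle with sufficiently low local density and for small noise, exponentially weighted ESPRIT attains the super-resolution rate of [4], with constants independent of $M$ (Theorem 5.4). We do not claim the best constant in this case.

Our main new tool is a perturbation estimate for the singular subspaces of a Hankel matrix in weighted $L^p$-norms (Theorem 4.3). We combine it with classical theorems of M. Riesz, of Sarason [18], and of Adamjan, Arov and Kreĭn [1]. The last of these underlies the approximation method of [6]. Our inclusion sets are weighted pseudospectra of the Hankel pencil, and pseudospectra of Loewner pencils were used for a similar purpose in [9]. Moving nodes off the boundary in order to use Blaschke products is a standard device in the theory of nonharmonic Fourier series [11].

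Section 2 collects facts about infinite Hankel matrices, and Section 3 recalls the algorithm. Section 4 treats the perturbed signal space. The error estimates follow in Section 5, and two examples in Section 6.

We identify $(f_k)_{k\ge0}$ with the function $\sum f_k\zeta^k$ on the unit circle. Integrals refer to normalized arc length, and $\langle f,g\rangle=\int f\bar g$. The projection $P_+$ onto the Hardy space $H^2$ keeps the Fourier coefficients of index $k\ge0$. The projection $\Pi_m=P_+-\zeta^mP_+\bar\zeta^m$ keeps those with $0\le k<m$. For $|z|<1$ we put

$$\gamma_z:=\sqrt{1-|z|^2},\qquad \Phi_z(\zeta):=(1-\bar z\zeta)^{-1},\qquad b_z(\zeta):=(z-\zeta)\,\Phi_z(\zeta),$$

so that $\|\Phi_z\|_2=1/\gamma_z$. We write $\gamma_j:=\gamma_{z_j}$. The letter $C$ denotes absolute constants, which may change from line to line and which we have not optimized.

## 2 Infinite Hankel matrices

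Except in Theorem 5.4, all nodes of $h$ satisfy $|z_j|<1$. For $x\in\ell^1$, set $\check x:=\sum\bar x_k\zeta^k$ and $\Gamma_xf:=P_+(\check x\bar f)$ for $f\in H^2$. The antilinear *Hankel operator* $\Gamma_x$ is multiplication by the matrix $(x_{l+m})_{l,m\ge0}$ followed by conjugation of the entries. It has the singular values of this matrix, and

$$\langle g,\Gamma_xf\rangle=\langle fg,\check x\rangle=\sum_{l,m}x_{l+m}f_lg_m .\tag{2.1}$$

If $x_k=0$ for $k\ge N$, then $\|\Gamma_x\|\le\|\check x\|_\infty\le\sqrt N\|x\|_2$.

Let $B:=\prod_jb_{z_j}$. The *signal space* $\mathcal S:=H^2\ominus BH^2$ has dimension $M$ and consists of bounded rational functions. Its orthogonal projection is $P=P_+-BP_+\bar B$. The contraction $Tw:=P(\zeta w)$ on $\mathcal S$ has characteristic polynomial $p$. The antiunitary involution $Jf:=B\bar\zeta\bar f$ of $L^2$ exchanges $BH^2$ and $(H^2)^\perp$. Hence it preserves $\mathcal S$, and $JT^*=TJ$.

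We use the following known results (see also [10, 15]).

* **Kronecker.** A bounded Hankel operator of rank $m<\infty$ has kernel $B_1H^2$, where $B_1$ is a Blaschke product of degree $m$. In particular, $\Gamma:=\Gamma_h$ has kernel $BH^2$ and range $\mathcal S$.
* **Adamjan–Arov–Kreĭn** [1]. If a compact Hankel operator has $M$th singular value $s$, then there is a Hankel operator of rank less than $M$ at operator norm distance $s$ from it.
* **Sarason** [18]. A linear operator $V$ on $\mathcal S$ that commutes with $T$ has the form $Vw=P(\psi w)$, where $\psi\in H^\infty$ and $\|\psi\|_\infty=\|V\|$.
* **M. Riesz.** The projection $P_+$ has a finite norm $C_{\rm R}$ on $L^4$.

The operator $G_zf:=\Gamma((\zeta-z)f)$ is the Hankel operator of the sequence $h(k+1)-z\,h(k)$. If $|z|<1$ and $z$ is not a node, then $G_z$ also has kernel $BH^2$ and range $\mathcal S$. Inverses of $\Gamma$ and $G_z$ are always taken on $\mathcal S$. Let $\sigma$ and $s(z)$ be the $M$th singular values of $\Gamma$ and $G_z$. In the open disk, $s$ vanishes exactly at the nodes. We define

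$$\Omega(\varepsilon):=\{z:\ |z|<1,\ s(z)\le\varepsilon\,\gamma_z\}.\tag{2.2}$$

Fix a window length $L$ with $M\le L\le N-M$, and put $K:=N-L$ and $n:=\min\{L,K\}$. Let $\sigma_M>0$ be the $M$th singular value of $\boldsymbol H:=(h(l+m))_{l,m=0}^{L-1,K}$. Our small parameters are

$$t:=\min\{\|\varphi\|_\infty:\varphi\in\zeta^n+BH^\infty\},\qquad\vartheta:=\frac{\sqrt N\,\varepsilon}{\sigma_M},\qquad\eta:=t+\vartheta .\tag{2.3}$$

A constant error vector of norm $\varepsilon$ gives $2\|\boldsymbol E\|_2\approx\sqrt N\varepsilon$ when $L\approx N/2$. Smallness of $\vartheta$ is then the hypothesis of (1.2), required for all admissible errors.

Let $\varphi$ attain the minimum in (2.3). Since $\mathcal S\perp BH^2$, we have

$$w-\Pi_mw=\zeta^mP_+(\bar\zeta^{\,m-n}\bar\varphi\,w)\qquad(w\in\mathcal S,\ m\ge n).\tag{2.4}$$

Thus $t$ bounds the part of a signal that lies outside the window. We estimate it by means of

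$$\lambda:=\|B'\|_\infty=\max_{|\zeta|=1}\sum_{j=1}^M\frac{1-|z_j|^2}{|\zeta-z_j|^2}\ \ge M .$$

**Lemma 2.1** *We have $t\le2\mathrm e^{-n/(2\lambda)}$ and $(1-t^2)\,\sigma\le\sigma_M\le\sigma$. If $t\le\frac14$, then*

$$s(z)\ge\sigma_M/N\qquad\big(1-\tfrac1{2N}\le|z|<1\big).\tag{2.5}$$

*Proof.* 1) By duality [10, Chapter IV], $t$ is the supremum of $|\int\zeta^nf/B|$ over polynomials $f$ with $f(0)=0$ and $\|f\|_1\le1$. Since $|B'|\le\lambda$ in the disk, we have $|B|\ge\frac12$ for $1-\frac1{2\lambda}\le|\zeta|\le1$. Moving the contour to the inner circle gives $t\le2(1-\frac1{2\lambda})^n$.

2) The matrix $\boldsymbol H$ has the positive singular values of $\Pi_L\Gamma P\Pi_{K+1}$. By (2.4), the restrictions of $\Pi_L$ and $\Pi_{K+1}$ to $\mathcal S$ have all their singular values in $[\sqrt{1-t^2},1]$. This gives the bounds for $\sigma_M$.

3) From $T^nw=P(\varphi w)$ we get $\|T^n\|\le t$. For $z$ as in (2.5), we have $|z|^n\ge\frac34$ because $n\le N/2$. Hence

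$$(z-T)^{-1}=(z^n-T^n)^{-1}\sum_{m=0}^{n-1}z^{n-1-m}T^m$$

has norm at most $2n\le N$. Since $G_z=\Gamma(T-z)$ on $\mathcal S$, (2.5) follows. ■

The next lemma explains the weight $\gamma_z$ in (2.2).

**Lemma 2.2** *If $\sqrt N\varepsilon<\sigma_M$, then $\Omega(\varepsilon)\subset\mathcal Z(\varepsilon)$.*

*Proof.* Let $z\in\Omega(\varepsilon)$. By the theorems of Adamjan–Arov–Kreĭn and Kronecker, there is a Blaschke product $B_1$ of degree less than $M$ with $\|G_z(B_1f)\|_2\le s(z)\|f\|_2$ for all $f\in H^2$. Put $B_2:=b_zB_1$ and take $f=\Phi_z$. Then

$$\|P_+(\bar B_2\check h)\|_2=\|\Gamma B_2\|_2=\|G_z(B_1\Phi_z)\|_2\le s(z)/\gamma_z\le\varepsilon .$$

The left side is the distance from $\check h$ to $H^2\ominus B_2H^2$. Let $\check g$ be the nearest point of this space. Since $\Gamma_gB_2=0$, the sequence $g$ is an exponential sum whose nodes, with multiplicities, are among the zeros of $B_2$.

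The $L\times(K+1)$ Hankel matrix of $g$ differs from $\boldsymbol H$ by at most $\sqrt N\varepsilon<\sigma_M$, so its rank is at least $M$. As $\deg B_2\le M$, the order of $g$ is $M$ and every zero of $B_2$ is a node of $g$. In particular, $z$ is a node of $g$. ■

For distinct nodes, define

$$\omega_j:=\frac1{|c_j|\,|B'(z_j)|^2},\qquad\omega:=\max_j\omega_j,\qquad\varrho_j:=\tfrac12\min\big\{1-|z_j|,\ \min_{k\ne j}|z_j-z_k|\big\},$$

and $s_j:=\min\{s(z):|z-z_j|=\varrho_j\}$. The constant (1.3) equals $\chi_j=\omega_j/\gamma_j$.

**Lemma 2.3** *For distinct nodes,*

$$\frac1\sigma\le\lambda\omega,\qquad\frac{\chi_j}{\gamma_j\varrho_j}\le\frac1{s_j}\le\frac{\lambda\omega}{\varrho_j},\tag{2.6}$$

$$\Big|\frac{\gamma_j}{s(z)}-\frac{\chi_j}{|z-z_j|}\Big|\le\frac{2\gamma_j}{s_j}\qquad(0<|z-z_j|\le\varrho_j).\tag{2.7}$$

*Proof.* 1) The functions $a_k:=(J\Phi_{z_k})/B'(z_k)=B/\big(B'(z_k)(\zeta-z_k)\big)$ form the Lagrange basis of $\mathcal S$. For $w,f\in\mathcal S$ we have

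$$\langle a_k,G_zw\rangle=c_k(z_k-z)\,w(z_k),\qquad\langle a_k,Jf\rangle=f(z_k)/B'(z_k).$$

Expanding $w=G_z^{-1}Jf$ in this basis gives

$$\langle G_z^{-1}Jf,Jg\rangle=\sum_{k=1}^M\frac{f(z_k)\,g(z_k)}{c_kB'(z_k)^2\,(z_k-z)}\qquad(f,g\in\mathcal S).\tag{2.8}$$

This bilinear form has norm $1/s(z)$. Without the factors $z_k-z$, it represents $\Gamma^{-1}$ and has norm $1/\sigma$. Poisson's formula yields

$$\sum_k|f(z_k)|^2\le\int|f|^2|B'|\le\lambda\|f\|_2^2\qquad(f\in H^2).\tag{2.9}$$

The two upper bounds in (2.6) now follow from the Cauchy–Schwarz inequality.

2) The form (2.8) is meromorphic in $z$, and its residue at $z_j$ has norm $\omega_j/\gamma_j^2=\chi_j/\gamma_j$. By Cauchy's estimate, this norm is at most $\varrho_j/s_j$. Consequently the sum over $k\ne j$ has norm at most $2/s_j$ on the circle $|z-z_j|=\varrho_j$. By the maximum principle the same bound holds inside, which proves (2.7). ■

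## 3 ESPRIT algorithm

We analyze the node computation of [16, Algorithm 3.4].

**Algorithm 3.1** (ESPRIT)

*Input:* $M$, $L$, and $\tilde h_0,\dots,\tilde h_{N-1}$.

1. Compute the SVD of $\tilde{\boldsymbol H}:=(\tilde h_{l+m})_{l,m=0}^{L-1,K}$. Let $\tilde{\boldsymbol U}$ and $\tilde{\boldsymbol W}$ contain the $M$ leading left and right singular vectors.
2. Obtain $\tilde{\boldsymbol W}_0$ and $\tilde{\boldsymbol W}_1$ by deleting the last and the first row of $\tilde{\boldsymbol W}$, respectively. Form $\tilde{\boldsymbol F}:=\tilde{\boldsymbol W}_1^*(\tilde{\boldsymbol W}_0^*)^\dagger$, where $\dagger$ denotes the pseudoinverse.

*Output:* the eigenvalues $\tilde z_1,\dots,\tilde z_M$ of $\tilde{\boldsymbol F}$.

Assume $\vartheta<\frac12$. By Weyl's inequality, exactly $M$ singular values of $\tilde{\boldsymbol H}$ exceed $\sqrt N\varepsilon$, so $M$ can also be read off from the data. Because of this gap, the $M$-dimensional polynomial spaces

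$$\mathcal L:=\operatorname{range}\overline{\tilde{\boldsymbol U}},\qquad\mathcal R:=\operatorname{range}\tilde{\boldsymbol W}$$

depend continuously on $\boldsymbol e$. Put $\mathcal A:=\Pi_K\mathcal R=\operatorname{range}\tilde{\boldsymbol W}_0$, and extend $\boldsymbol e$ by zeros to a sequence $e$. The SVD gives

$$\mathcal L=\Pi_L\Gamma_{h+e}\mathcal R,\qquad\mathcal R=\Pi_{K+1}\Gamma_{h+e}\mathcal L,\qquad\mathcal A=\Pi_K\Gamma_{h+e}\mathcal L .\tag{3.1}$$

**Lemma 3.2** *Let $\dim\mathcal A=M$. For every computed node $z$ there is a nonzero $a\in\mathcal A$ such that $u:=(\zeta-z)\,a$ satisfies*

$$\langle yu,\check h\rangle=-\langle yu,\check e\rangle\qquad(y\in\mathcal L).\tag{3.2}$$

*For $\boldsymbol e=\boldsymbol 0$, the computed nodes are the nodes of $h$, with multiplicities.*

*Proof.* The matrix $\tilde{\boldsymbol W}_0^*$ maps $\mathcal A$ bijectively onto $\mathbb C^M$. Hence $\tilde{\boldsymbol F}$ is similar to the operator $F$ on $\mathcal A$ defined by $\tilde{\boldsymbol W}_0^*Fa=\tilde{\boldsymbol W}_1^*a$, that is, by $\zeta a-Fa\perp\mathcal R$. If $Fa=za$, then $\tilde{\boldsymbol W}^*u=0$ and therefore $\tilde{\boldsymbol U}^*\tilde{\boldsymbol H}u=0$. By (2.1), this is (3.2).

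For $\boldsymbol e=\boldsymbol 0$ we have $\mathcal R=\Pi_{K+1}\mathcal S$. Thus $\zeta a-Fa\perp\mathcal S$, which means $PF=TP$ on $\mathcal A=\Pi_K\mathcal S$. Moreover $P$ is injective on $\mathcal A$, since $\langle P\Pi_Kw,w\rangle=\|\Pi_Kw\|_2^2$ for $w\in\mathcal S$. So $F$ is similar to $T$. ■

## 4 Projection onto the signal space

The right side of (3.2) is at most $\varepsilon\|yu\|_2$ in modulus. Angles between subspaces do not control the 2-norm of such a product sharply, so we use other norms.

Consider a norm on some $L^p$, $1<p<\infty$, that is equivalent to the usual one. The equivalence constants play no role. We call this norm *admissible* if

$$\|\psi f\|\le\|\psi\|_\infty\|f\|\quad(\psi\in L^\infty),\qquad\|P_+f\|\le(1+C_{\rm R})\|f\| .$$

Then $\|f\|$ depends only on $|f|$. The dual norm $\sup\{|\langle f,g\rangle|:\|g\|\le1\}$ is admissible as well, and we mark it by a prime. For fixed $|z|<1$, define on $L^4$

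$$\|f\|_X:=\Big(\gamma_z^{-2}\int|f|^4|\zeta-z|^2\Big)^{1/4},\qquad\|f\|_Y:=\Big\|\frac f{\zeta-z}\Big\|_X+\gamma_z^{-2}\|f\|_{X'} .$$

**Lemma 4.1** *Both norms are admissible, and*

$$\|f\|_2\le\|f\|_X,\qquad\|(\zeta-z)fg\|_2\le\gamma_z\|f\|_X\|g\|_X,\qquad\Big\|\frac1{\zeta-z}\Big\|_X=\Big\|\frac1{\zeta-z}\Big\|_2=\frac1{\gamma_z}.\tag{4.1}$$

*Proof.* 1) The relations (4.1) follow from the Cauchy–Schwarz inequality and $\int|\zeta-z|^{-2}=\gamma_z^{-2}$. The multiplier property is clear for both norms.

2) The map $Uf:=\gamma_z\Phi_z\cdot(f\circ b_z)$ is a unitary involution of $L^2$ that preserves $H^2$. Hence it commutes with $P_+$. Since $|b_z'|=\gamma_z^2|\zeta-z|^{-2}$, a change of variables gives $\|Uf\|_4=\|f\|_X$. So $P_+$ has norm $C_{\rm R}$ with respect to $X$, and by duality with respect to $X'$.

3) We have

$$\frac{P_+f}{\zeta-z}=P_+\Big(\frac f{\zeta-z}\Big)+\frac{\langle f,\Phi_z\rangle}{\zeta-z}.$$

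As $|\Phi_z|=|\zeta-z|^{-1}$ on the circle, the last term has $X$-norm at most $\gamma_z^{-2}\|f\|_{X'}$. Together with step 2, this gives $\|P_+f\|_Y\le(1+C_{\rm R})\|f\|_Y$. ■

**Lemma 4.2** *In every admissible norm, $P$ and all $\Pi_m$ are bounded by an absolute constant. For $w\in\mathcal S$, $m\ge n$, and any $|z|<1$ that is not a node,*

$$\|w-\Pi_mw\|\le Ct\,\|w\|,\qquad\|\Gamma^{-1}w\|\le\frac C{\sigma_M}\|w\|,\qquad\|G_z^{-1}w\|\le\frac C{s(z)}\|w\| .$$

*Proof.* The bounds for $P$ and $\Pi_m$ follow from their expressions in terms of $P_+$. The first displayed inequality follows from (2.4).

Let $G$ be $\Gamma$ or $G_z$, restricted to $\mathcal S$. By (2.1) we have $GT=T^*G$. Therefore the linear operator $JG$ commutes with $T$, and so does its inverse. Sarason's theorem gives $G^{-1}w=P(\psi Jw)$, where $\|\psi\|_\infty$ equals $1/\sigma\le1/\sigma_M$ or $1/s(z)$, respectively. It remains to note that $|Jw|=|w|$. ■

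The following theorem takes the place of the subspace estimate in [16, Theorem 5.4].

**Theorem 4.3** *Let $\eta$ be below a sufficiently small absolute constant. Then $\dim\mathcal A=M$, and $P$ maps $\mathcal L$ bijectively onto $\mathcal S$. In every admissible norm,*

$$\|f-Pf\|\le C\eta\,\|f\|\quad\text{and}\quad\|f\|\le2\|Pf\|\qquad(f\in\mathcal L\cup\mathcal R\cup\mathcal A).\tag{4.2}$$

*Proof.* 1) Replace $e$ by $\tau e$, where $0\le\tau\le1$. Let $x(\tau)$ be the maximum of $\|f-Pf\|/\|f\|$ over all nonzero $f\in\mathcal L\cup\mathcal R$. These spaces vary continuously, so $x$ is continuous.

By (3.1), every $f\in\mathcal L\cup\mathcal R\cup\mathcal A$ can be written as

$$f=\Pi_mw+\tau\,\Pi_m(\check e\bar y),\qquad w:=\Gamma y\in\mathcal S,$$

with $y\in\mathcal L\cup\mathcal R$ and $m\ge n$. If $x(\tau)\le\frac12$, then Lemma 4.2 gives

$$\|y\|\le2\|Py\|=2\|\Gamma^{-1}w\|\le C\|w\|/\sigma_M .\tag{4.3}$$

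Since $\|\check e\|_\infty\le\vartheta\sigma_M$, we conclude that

$$\|f-w\|\le C\eta\,\|w\| .\tag{4.4}$$

For $\tau=0$, (4.4) holds with no assumption on $x(0)$. For small $\eta$, it implies $\|w\|\le2\|f\|$ and

$$\|f-Pf\|=\|(I-P)(f-w)\|\le C\eta\|f\|\le\tfrac14\|f\| .$$

2) We have shown that $x(0)\le\frac14$, and that $x(\tau)\le\frac12$ implies $x(\tau)\le\frac14$. By continuity, $x\le\frac14$ on $[0,1]$. Step 1 therefore applies at $\tau=1$ and proves (4.2).

In particular, $P$ is injective on $\mathcal L$ and so maps it onto $\mathcal S$. By (4.4) and (4.3), $f=0$ forces $w=0$ and then $y=0$. Thus $\Pi_K\Gamma_{h+e}$ is injective on $\mathcal L$, and $\dim\mathcal A=M$. ■

## 5 Error estimates of the nodes

Our main result allows any order $M$ and nodes that are arbitrarily close or multiple.

**Theorem 5.1** *There are absolute constants $\eta_0\in(0,\frac14]$ and $C_0$ with $C_0\eta_0\le1$ such that the following holds. Let all nodes of $h$ lie in the open unit disk, let $\|\boldsymbol e\|_2\le\varepsilon$, and let $\eta=t+\vartheta\le\eta_0$. Put $\Lambda:=1+C_0\eta$. Then the output of Algorithm 3.1 satisfies*

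$$\tilde z_j\in\Omega(\Lambda\varepsilon)\subset\mathcal Z(\Lambda\varepsilon)\qquad(j=1,\dots,M).$$

*After renumbering, $\tilde z_j$ lies in the same connected component of $\Omega(\Lambda\varepsilon)$ as $z_j$.*

The nearby sum having the node $\tilde z_j$ may depend on $j$.

*Proof.* Put $R:=1-\frac1{2N}$. In steps 1–3 we show that every computed node $z$ with $|z|\le R$ belongs to $\Omega(\Lambda\varepsilon)$. We may assume that $z$ is not a node of $h$. Write $\gamma:=\gamma_z$, so that $\gamma^2\ge\frac1{2N}$, and use the norms $X,Y$ belonging to $z$. Take $a$ and $u=(\zeta-z)a$ from Lemma 3.2, normalized by $\|a\|_X=1$.

1) *The signal component of $u$ is small.* Set $v:=\overline{\check e}\,u$. Then $\|v/(\zeta-z)\|_X\le\|\check e\|_\infty\le\sqrt N\varepsilon$. By (4.1),

$$|\langle v,g\rangle|\le\varepsilon\,\|(\zeta-z)ag\|_2\le\varepsilon\gamma\|g\|_X ,$$

so $\|v\|_{X'}\le\varepsilon\gamma$. Hence $\|v\|_Y\le\sqrt N\varepsilon+\varepsilon/\gamma\le3\vartheta\sigma_M$.

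Given $g\in L^{4/3}$, choose $y\in\mathcal L$ with $Py=\Gamma^{-1}Pg$. Theorem 4.3 and Lemma 4.2, applied to the norm $Y'$, give $\|y\|_{Y'}\le C\|g\|_{Y'}/\sigma_M$. By (2.1) and (3.2),

$$|\langle Pu,g\rangle|=|\langle u,\Gamma y\rangle|=|\langle yu,\check e\rangle|=|\langle v,\bar y\rangle|\le C\vartheta\,\|g\|_{Y'} .$$

Thus $\|Pu\|_Y\le C\vartheta$, and in particular

$$\|(Pu)/(\zeta-z)\|_X\le C\vartheta .\tag{5.1}$$

2) *The function $u$ has almost constant modulus.* Since $a-Pa\in BH^2$, the function $(\zeta-z)Pa-Pu$ lies in $BH^2$. It is orthogonal to $\zeta BH^2$, because $\mathcal S$ and $\zeta\mathcal S$ are. Hence it equals $\beta B$ for some $\beta\in\mathbb C$.

Put $a_*:=\beta B/(\zeta-z)$. From (5.1) and (4.2) we get

$$\|Pa-a_*\|_X\le C\eta,\qquad\|a-a_*\|_X\le C\eta .\tag{5.2}$$

By (4.1) we have $\|a_*\|_X=\|a_*\|_2=|\beta|/\gamma$, and by (5.2) this number differs from $1$ by at most $C\eta$. Therefore

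$$|\beta|\le(1+C\eta)\,\gamma,\qquad1-C\eta\le\|Pa\|_2\le1 .\tag{5.3}$$

3) *Choice of the test function.* Now choose $y\in\mathcal L$ with $Py=G_z^{-1}Pa$. Lemma 4.2 and Theorem 4.3 give $\|y\|_X\le C/s(z)$, and

$$\|y\|_2\le\|Py\|_2+\|y-Py\|_X\le(1+C\eta)/s(z).$$

We split $yu=\beta By+(\zeta-z)\,y\,(a-a_*)$. Since $|B|=1$ on the circle, (4.1), (5.2) and (5.3) yield

$$\|yu\|_2\le|\beta|\,\|y\|_2+\gamma\,\|y\|_X\|a-a_*\|_X\le(1+C\eta)\,\frac{\gamma}{s(z)} .$$

On the other hand, $\langle yu,\check h\rangle=\langle a,G_zy\rangle=\|Pa\|_2^2$. By (3.2),

$$(1-C\eta)^2\le\|Pa\|_2^2\le\varepsilon\,\|yu\|_2\le(1+C\eta)\,\frac{\varepsilon\gamma}{s(z)} .$$

This gives $s(z)\le(1+C_0\eta)\,\varepsilon\gamma$ with an absolute $C_0$. We decrease $\eta_0$ so that $\eta_0\le\frac14$ and $C_0\eta_0\le1$.

4) *Continuation.* Theorem 4.3 and steps 1–3 apply to every error vector $\tau\boldsymbol e$, $0\le\tau\le1$. The characteristic polynomial of $\tilde{\boldsymbol F}$ is continuous in $\tau$. So the computed nodes can be arranged in continuous paths $\tilde z_j(\tau)$, with $\tilde z_j(0)=z_j$ by Lemma 3.2.

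For $R\le|z|<1$ we have $\gamma_z^2\le1/N$, and (2.5) shows

$$\Lambda\varepsilon\gamma_z\le2\vartheta\sigma_M/N<s(z).$$

Hence the paths start in $|z|<R$ and cannot meet the circle $|z|=R$. By steps 1–3, they stay in $\Omega(\Lambda\varepsilon)$. Finally, $\Omega(\Lambda\varepsilon)\subset\mathcal Z(\Lambda\varepsilon)$ by Lemma 2.2. ■

For distinct nodes, we measure how well $z_j$ is resolved by $\mu_j:=\varepsilon\gamma_j/s_j$. By (2.6),

$$\frac{\chi_j\,\varepsilon}{\varrho_j}\le\mu_j\le\frac{\lambda\omega\gamma_j\,\varepsilon}{\varrho_j}.\tag{5.4}$$

**Theorem 5.2** *In the setting of Theorem 5.1, let the nodes be distinct. For every $j$ with $\mu_j\le\frac1{16}$,*

$$|\tilde z_j-z_j|\le\frac{1+C_0\eta}{1-12\mu_j}\ \chi_j\,\varepsilon .\tag{5.5}$$

*Conversely, if $\vartheta<1$ and $\mu_j<\frac13$, then $\mathcal Z(\varepsilon)$ contains the closed disk with center $z_j$ and radius $(1-3\mu_j)\chi_j\varepsilon$. This second statement needs no further assumption on $\eta$.*

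*Proof.* Let $0<x:=|z-z_j|\le\varrho_j$. From $|\gamma_z^2-\gamma_j^2|\le2x$ and $\gamma_j^2\ge2\varrho_j$ we get $|\gamma_z/\gamma_j-1|\le x/\varrho_j$.

1) If $z\in\Omega(\Lambda\varepsilon)$, then (2.7) and $\Lambda\le2$ give

$$\frac{\chi_j\varepsilon}x\ge\frac1{\Lambda(1+x/\varrho_j)}-2\mu_j\ge\frac18 .$$

By (5.4), $x\le8\mu_j\varrho_j\le\varrho_j/2$. Inserting this in the first inequality gives $\chi_j\varepsilon/x\ge(1-12\mu_j)/\Lambda$. We have also shown that $\Omega(\Lambda\varepsilon)$ misses the circle $x=\varrho_j$. The component containing $z_j$ therefore lies inside this circle, and (5.5) follows from Theorem 5.1.

2) If $0<x\le(1-3\mu_j)\chi_j\varepsilon$, then $x\le\mu_j\varrho_j$ by (5.4). Now (2.7) gives

$$\frac{\varepsilon\gamma_z}{s(z)}\ge(1-\mu_j)\Big(\frac1{1-3\mu_j}-2\mu_j\Big)\ge1 .$$

Hence $z\in\Omega(\varepsilon)$, and Lemma 2.2 applies. ■

**Remark 5.3** The constant $\chi_j$ cannot be lowered even by methods that are inexact on noiseless data. Under the assumptions of (5.5), apply the converse with $2\varepsilon$ in place of $\varepsilon$. We obtain a sum $g$ of order $M$ with a node at distance $2(1-6\mu_j)\chi_j\varepsilon$ from the node set of $h$. The samples of $(g+h)/2$ are admissible data for both $g$ and $h$. So every method has a Hausdorff error of at least $(1-6\mu_j)\chi_j\varepsilon$ for one of these two sums. □

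Nodes on the unit circle can be reduced to the damped case. For $0<r<1$, *weighted ESPRIT* applies Algorithm 3.1 to the data $r^k\tilde h_k$ and divides the output by $r$. Let $\Delta$ be the least distance between two nodes and put $\mathrm{SRF}:=\max\{1,(N\Delta)^{-1}\}$, with $\mathrm{SRF}=1$ if $M=1$. Further let

$$\pi_j:=\prod_{k:\ 0<|z_j-z_k|<1/N}\big(N|z_j-z_k|\big)^{-2}.$$

**Theorem 5.4** *There are an absolute constant $C_1$ and constants $A_\ell$, depending only on $\ell\in\mathbb N$, with the following property. Let $h$ have distinct nodes on the unit circle and coefficients with $|c_j|\ge\rho>0$. Assume that $n\ge N/3$, that $d:=C_1\ell/N\le1$, and that every arc of length $d$ contains at most $\ell$ nodes. Apply weighted ESPRIT with $r=\mathrm e^{-d}$.*

(a) *If $A_\ell\,\varepsilon\le\rho\sqrt N\,\mathrm{SRF}^{2-2\ell}$, then all computed nodes lie in $\mathcal Z(2\mathrm e^{C_1\ell}\varepsilon)$.*

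(b) *If $A_\ell\,\varepsilon\le\rho\sqrt N\,\mathrm{SRF}^{1-2\ell}$, then after renumbering*

$$|\tilde z_j-z_j|\le\frac{A_\ell\,\pi_j\,\varepsilon}{|c_j|\,N^{3/2}}\le A_\ell\,\mathrm{SRF}^{2\ell-2}\frac{\varepsilon}{\rho\,N^{3/2}}\qquad(j=1,\dots,M).$$

*Proof.* All quantities from Section 2 now refer to the sum $r^kh(k)$ with nodes $rz_j$. Its error vector has norm at most $\varepsilon$. The sign $\lesssim$ hides factors that depend only on $\ell$.

1) Let $\theta_k$ be the angular distance from a point $\zeta$ of the circle to $z_k$. Then

$$\frac{1-r^2}{|\zeta-rz_k|^2}\le\frac{Cd}{d^2+\theta_k^2}.$$

Each interval $[id,(i+1)d)$, $i\ge0$, contains at most $2\ell$ of the $\theta_k$. Summation gives $\lambda\le C\ell/d=CN/C_1$. By Lemma 2.1, we can fix $C_1\ge4$ so large that $t\le\eta_0/2$.

2) The identity $|1-r^2\bar z_kz_j|^2=(1-r^2)^2+r^2|z_j-z_k|^2$ gives

$$\omega_j=\frac{(1-r^2)^2}{|c_j|}\prod_{k\ne j}\Big(1+\frac{(r^{-1}-r)^2}{|z_j-z_k|^2}\Big).$$

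Here $r^{-1}-r\lesssim1/N$. At most $\ell-1$ factors have $|z_j-z_k|<1/N$. Their product is $\lesssim\pi_j$, and $\pi_j\le\mathrm{SRF}^{2\ell-2}$. For the remaining indices, the counting in step 1 gives $\sum|z_j-z_k|^{-2}\lesssim N^2$, so these factors have product $\lesssim1$. Since $\gamma_j^2$ is comparable to $d$,

$$\omega_j\lesssim\frac{\pi_j}{|c_j|N^2},\qquad\chi_j\lesssim\frac{\pi_j}{|c_j|N^{3/2}} .$$

3) We have $1/\varrho_j\lesssim N\,\mathrm{SRF}$. Lemma 2.1, (2.6) and (5.4) now yield

$$\vartheta\lesssim\frac{\varepsilon\,\mathrm{SRF}^{2\ell-2}}{\rho\sqrt N},\qquad\mu_j\lesssim\frac{\varepsilon\,\mathrm{SRF}^{2\ell-1}}{\rho\sqrt N}.$$

For large $A_\ell$, Theorem 5.1 applies in case (a) and Theorem 5.2 in case (b). Removing the weights multiplies distances between sample vectors by at most $r^{-N}=\mathrm e^{C_1\ell}$. It multiplies distances between nodes by $r^{-1}\le\mathrm e$. ■

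**Remark 5.5** For $|e_k|\le\varepsilon_1$, part (b) gives the error $A_\ell\,\mathrm{SRF}^{2\ell-2}\varepsilon_1/(\rho N)$. This rate and the noise threshold agree with the minimax results of [4] for a cluster of $\ell$ nodes. For unweighted ESPRIT and separated clusters of fixed maximal size $\ell$, the worst-case bound from [13, Theorem 2.1] has order $M^2\,\mathrm{SRF}^{2\ell-2}\varepsilon_1/\rho$, which is larger by the factor $M^2N$. Its threshold for $\varepsilon_1/\rho$ has order $\mathrm{SRF}^{2-2\ell}/M$, compared with $\mathrm{SRF}^{2-2\ell}$ in (a) and $\mathrm{SRF}^{1-2\ell}$ in (b). □

## 6 Examples

Both examples are evaluated by hand. The first compares (5.5) with (1.2) for large $M$.

**Example 6.1** Let $z_j=\alpha\,\mathrm e^{2\pi\mathrm ij/M}$ with $\alpha=2^{-1/M}$, let $|c_j|=1$, and let $L=N/2=mM$ with $m\in\mathbb N$. Up to a unimodular factor, $B=(\zeta^M-\frac12)/(1-\frac12\zeta^M)$. Hence

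$$t\le2^{-m},\qquad\lambda=3M,\qquad\chi_j=\frac{9\alpha^2}{4M^2\sqrt{1-\alpha^2}} .$$

For $|e_k|\le\varepsilon_1$, Lemma 2.1, (2.6) and (5.4) give $\vartheta+\mu_j\le Cm\varepsilon_1$. Once $2^{-m}+m\varepsilon_1$ is below an absolute constant, we have for every $M$

$$|\tilde z_j-z_j|\le\big(1+C(2^{-m}+m\varepsilon_1)\big)\,\chi_j\sqrt N\varepsilon_1\le C\sqrt m\,\frac{\varepsilon_1}M .$$

In contrast, (2.9) shows that $\sigma_M\le3M$. For $e_k=\varepsilon_1$, the right side of (1.2) is therefore at least $\frac23m\varepsilon_1$, even with the exact value of $\kappa_j$. □

The second example shows that the condition on $\vartheta$ in Theorem 5.1 can be relaxed by at most a constant factor.

**Example 6.2** Let $h(k)=2^{-k}$, $N=2L-1$, $e_k=2/L$ and $\varepsilon=\|\boldsymbol e\|_2$. As $L\to\infty$, we have $t\to0$, $\varepsilon\to0$ and $\vartheta\to3$. The node of a sum $g$ of order one is $g(1)/g(0)$, so $\mathcal Z(2\varepsilon)$ shrinks to the point $\frac12$.

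Let $\boldsymbol v$ be the positive constant unit vector. Then $\tilde{\boldsymbol H}=2\boldsymbol v\boldsymbol v^{\mathrm T}+\boldsymbol H$ is positive semidefinite, and its second eigenvalue is at most $\|\boldsymbol H\|_2\le\frac43$. Moreover $\|\tilde{\boldsymbol H}\boldsymbol v-2\boldsymbol v\|_2=\|\boldsymbol H\boldsymbol v\|_2\to0$. The leading singular vector, with suitable phase, therefore approaches $\boldsymbol v$ in norm, and the computed node tends to $1$. □
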